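# Piecewise Affine Control Games with Few Inputs and a Fixed Robustness Margin: Polynomial-Size Abstractions and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that abstraction-based optimal control against an adversary need not be exponential in the state dimension. The systems are discrete-time and piecewise affine. They have explicitly listed convex regions, disturbances in a polytope, and costs that are affine in the state on each region. Fix the number $p$ of inputs, a margin $\eta$, and bounds on the region diameters and input gains. We construct a finite abstraction whose size is polynomial in the number of regions. Its optimal cost lies between that of the system and that of the system with disturbances and stage costs enlarged by $\eta$, and a state-feedback controller achieves this cost. Neither stability nor controllability is assumed. The cost is computable in polynomial time for regular objectives with total cost and for $\omega$-regular objectives with average cost, given as deterministic automata with boundedly many priorities. The degree of the polynomial is $(1/\eta)^{O(p/\eta)}$. Without any complexity hypothesis, degree $(1/\eta)^{\Omega(p/\eta)}$ is necessary, both for abstraction size and for the running time of any deterministic algorithm. With logarithmically many inputs, the problem is EXPTIME-hard at a constant margin.

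**Index Terms.** Optimal control, hybrid systems, finite abstractions, games, computational complexity.

## I. Introduction

Abstraction-based synthesis replaces a control system by a finite game. A strategy for the game is computed with tools from automata theory and then turned into a controller. When the transitions of the game carry weights, the same procedure also bounds the cost of the controller.

Leong and Prabhakar [1] developed this method for piecewise linear systems with regular objectives. They proved that the costs obtained from finer and finer grids converge to the optimum when an optimal trajectory avoids the region boundaries. Among their open directions are partitions that are cheaper than uniform grids, $\omega$-regular objectives, and robust control.

The main obstacle is the state dimension $n$. A grid of width $\eta$ has on the order of $\eta^{-n}$ cells. This could be a defect of grids, or it could be the true price of feedback against an adversary. This paper answers the question for piecewise affine systems at a fixed robustness margin. The state dimension alone causes only polynomial growth. Superpolynomial growth becomes unavoidable when the number of inputs grows with it, even logarithmically.

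The abstraction does not grid the state space. An abstract state is a finite tree that records how the disturbance could answer each short input sequence. Refinement makes the trees deeper.

### A. Related work and contributions

The accuracy guarantee used here is the robust completeness of Liu [2]: the abstraction is sound, and it is no more conservative than the system with a slightly larger disturbance. Asarin and Bouajjani [3] used the same idea for verification. Reissig and Rungger [4] proved convergence of symbolic optimal control for a broad class of stopping problems. These constructions cover the state space with small cells, so their size is exponential in $n$.

Abstractions designed for piecewise affine systems appear in [5], [6], [7]. The closest is that of Pola and Di Benedetto [6], whose convergence proof alternates bisimulation steps with a geometric splitting that shrinks every cell. Abstractions built from input sequences avoid a state grid but require incremental stability [8], [9]. Abstractions built from finite windows of observations go back to Moor and Raisch [10]. Delimpaltadakis and Gleizer [11] prove size bounds exponential in $n$ when accuracy means distance between state trajectories. That is a different requirement from robust completeness for a temporal objective.

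The contributions are as follows.

1. **A polynomial-size abstraction for feedback against disturbances** (Theorem 2). The number of inputs, the margin, and bounds on the region diameters and input gains are fixed. The state and the disturbance may have any dimension, and the state matrices are arbitrary.
2. **Arbitrarily many inputs with few guards** (Theorem 7). Suppose the regions are described by boundedly many inequalities, the costs are affine, and an invariant polytope of bounded diameter is given. At a fixed margin and input gain, the abstraction size is then independent of all dimensions.
3. **Unconditional lower bounds** (Theorem 8). For systems with disturbances, the degree in Theorem 2 is optimal up to the constant in its exponent. If neither the inputs nor the guards are limited, the problem is EXPTIME-hard at margin $1/48$.

I know of no earlier robustly complete abstraction of polynomial size for these games without a stability assumption. The lower bound also shows that sequences of $O(1/\eta)$ regions are too few to serve as abstract states.

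Several ingredients come from elsewhere. Without disturbances, the trees describe Moore's equivalence under experiments of bounded length [12]. Averaging plans with staggered starting times is used in online optimization [13]. Convex programs indexed by trees are standard in min-max predictive control [14], where the trees branch over disturbances rather than inputs. The lower bounds use the game of Chandra, Kozen and Stockmeyer [15] and the time hierarchy method of Adachi, Iwata and Kasai [16]. Their challenge protocol is in the spirit of refereed games [17].

### B. Paper Outline

Sections II and III fix notation and recall weighted transition systems. Section IV formulates the control problem, constructs the abstraction and analyzes it. Section V treats many inputs. Section VI proves the lower bounds, and Section VII concludes. A standard simulation of Turing machines is deferred to the Appendix.

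## II. Notations

We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathcal B_\eta$ is the closed ball of radius $\eta$ about the origin. Sums of sets are Minkowski sums.

A polyhedron is given by finitely many rational linear inequalities, each strict or weak. A polytope is a compact polyhedron. The set of words of length at most $j$ over $E$ is $E^{\le j}$, and $\epsilon$ is the empty word.

## III. Weighted Transition Systems

A weighted transition system $\mathcal T$ consists of states, initial states, inputs, transitions $(s,u,s')$, a label for each state, and a nonnegative weight for each transition. In the systems constructed here, every input is enabled at every state.

*a) Paths and strategies.* A path is a sequence $s_0u_0s_1u_1\dots$ of consecutive transitions from an initial state. Its trace is its sequence of labels. A strategy maps finite paths to inputs, and a path conforms to it if every input is the prescribed one. The adversary chooses the initial state, and chooses each successor after seeing the input.

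*b) Payoffs.* A payoff assigns a value in $[0,\infty]$ to the trace and the weights $\omega_0,\omega_1,\dots$ of an infinite path. It must be nondecreasing in the weight sequence. There are two main examples.

- **Total cost.** A deterministic finite automaton is given. The payoff is $\sum_{t<\tau}\omega_t$, where $\tau$ is the first time at which the trace read so far is accepted. It is $\infty$ if there is no such time.
- **Average cost.** A deterministic parity automaton is given. The payoff is $\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\omega_t$ if the trace is accepted, and $\infty$ otherwise.

A purely qualitative objective is a payoff with values $0$ and $\infty$. The cost of a strategy is the supremum of the payoff over its conforming infinite paths. The optimal cost $V(\mathcal T)$ is the infimum of this quantity over strategies.

*c) Simulation.* We use the preorder of [1].

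**Definition 1.** Write $\mathcal T_1\preceq\mathcal T_2$ if there is a relation $\alpha$ between their states with the following properties.

1. Related states have the same label.
2. Each initial state of $\mathcal T_1$ is related to an initial state of $\mathcal T_2$.
3. For each $(s_1,s_2)\in\alpha$ and each input $u_2$, there is an input $u_1$ such that every transition $(s_1,u_1,s_1')$ is matched by a transition $(s_2,u_2,s_2')$ of at least the same weight, with $(s_1',s_2')\in\alpha$.

**Proposition 1.** If $\mathcal T_1\preceq\mathcal T_2$, then $V(\mathcal T_1)\le V(\mathcal T_2)$ for every payoff.

*Proof.* The argument given in [1] for finite paths applies. Let $\sigma_2$ be a strategy for $\mathcal T_2$. A strategy for $\mathcal T_1$ maintains a related path of $\mathcal T_2$ that conforms to $\sigma_2$. It obtains $u_2$ from $\sigma_2$, plays the corresponding $u_1$, and extends the related path by a matching transition. The two paths have the same trace, and the weights of the first are no larger. ∎

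## IV. Optimal Control of Piecewise Affine Systems

### A. Problem Formulation

Let the polyhedra $P_1,\dots,P_m$ partition $\mathbb R^n$. Each region carries a label. Some regions are declared *terminal*. In such a region the state stays fixed and the cost is zero. Terminal regions model state constraints: the complement of a polytope with $F$ facets splits into $F$ of them, and the objective can forbid their labels.

In a nonterminal region $P_i$, the dynamics and the stage cost are

$$x_{t+1}=A_ix_t+B_iu_t+f_i+w_t,\qquad J_i(x_t,u_t)=a_i^{\top}x_t+g_i(u_t),$$

with $u_t\in U$ and $w_t\in W$. An initial state $x_0$ is given, and the controller observes the state exactly. For numbers $D>0$ and $b\ge1$, we assume the following.

- **(A1)** Every nonterminal region has diameter at most $D$.
- **(A2)** $U\subseteq[-1,1]^p$ and $W\subseteq\mathbb R^n$ are nonempty polytopes, and $\|B_i\|\le b$.
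- **(A3)** $J_i$ takes values in $[0,1]$ on $P_i\times U$, and $g_i$ is $b$-Lipschitz.

There is no condition on the matrices $A_i$, and the dynamics may be discontinuous across regions. The undisturbed case is $W=\{0\}$. All data are rational, and $L$ denotes the description length of the system together with the automaton. An evaluation of $g_i$ counts as one step.

For $x$ in a nonterminal region $P_i$, put

$$\mathrm{Post}(x,u)=A_ix+B_iu+f_i+W,\qquad \mathrm{Post}_\eta(x,u)=\mathrm{Post}(x,u)+\mathcal B_\eta .$$

In a terminal region, both sets are $\{x\}$. Let $\mathcal T$ be the transition system with successors $\mathrm{Post}$ and weights $J_i$. Let $\mathcal T_\eta$ have successors $\mathrm{Post}_\eta$ and weights $J_i+\eta$.

**Problem 1** (Optimal control with margin $\eta$). Given a rational $\eta\in(0,1]$, find a strategy for $\mathcal T$ and a certified upper bound on its cost that is at most $V(\mathcal T_\eta)$.

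### B. Solution

The construction has three steps.

*a) Inputs and weights.* Cover $[-1,1]^p$ by $\lceil 6b/\eta\rceil^p$ closed cubes of side $\eta/(3b)$. Choose a point of $U$ in each cube that meets $U$. Call the resulting set $\hat U$, and let $K=|\hat U|$.

By (A3), $a_i^\top x$ varies by at most $1$ on a nonterminal region $P_i$. Cut each such region into at most $\lceil3/\eta\rceil$ slabs on which it varies by at most $\eta/3$. The slabs inherit labels and dynamics. From now on, they and the terminal regions are the regions $P_1,\dots,P_{m'}$, where $m'\le m\lceil3/\eta\rceil$.

Let $\omega(i,\hat u)$ be the least multiple of $\eta/3$ that is at least $\sup_{x\in P_i}J_i(x,\hat u)$. For each $u\in U$, the chosen point $\hat u$ of a cube containing $u$ satisfies

$$\|B_i(u-\hat u)\|\le\eta/2,\qquad J_i(x,\hat u)\le\omega(i,\hat u)\le J_i(x,u)+\eta\quad(x\in P_i).\tag{1}$$

*b) Trees.* A *tree of depth $j$* is a map $\theta:\hat U^{\le j}\to[m']$. Its root region is $P_{\theta(\epsilon)}$, and its restriction to depth $k\le j$ is $\theta|_k$. For $j\ge1$ and $u\in\hat U$, the subtree $\theta^u$ has depth $j-1$ and is defined by $\theta^u(v)=\theta(uv)$.

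**Definition 2.** A *realization* of a tree $\theta$ of depth $j$ is a family of points $(z_v)_{v\in\hat U^{\le j}}$ such that

$$z_v\in P_{\theta(v)},\qquad z_{vu}\in\mathrm{Post}(z_v,u)\quad\text{for }|v|<j,\ u\in\hat U.\tag{2}$$

The *cell* $C(\theta)$ is the set of roots $z_\epsilon$ of realizations.

Thus $x\in C(\theta)$ means that, starting at $x$, the disturbance has a causal way to produce the regions listed in $\theta$ against every input sequence. For $j\ge1$,

$$C(\theta)=\{x\in P_{\theta(\epsilon)}:\ \mathrm{Post}(x,u)\cap C(\theta^u)\ne\emptyset\text{ for all }u\in\hat U\}.\tag{3}$$

*c) The finite game.* Set $\ell=\lceil2D/\eta\rceil$.

**Definition 3.** The abstraction $\hat{\mathcal T}$ is defined as follows.

- Its state set $\mathcal S$ consists of the trees of depth $\ell$ with nonempty cell.
- A state $\theta$ is initial if $x_0\in C(\theta)$.
- The label of $\theta$ is that of its root region.
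- For $u\in\hat U$, the triple $(\theta,u,\theta')$ is a transition if $\theta'|_{\ell-1}=\theta^u$. Its weight is $\omega(\theta(\epsilon),u)$.

The algorithm builds $\hat{\mathcal T}$, solves its product with the automaton, and runs the controller described in Lemma 4 below.

### C. Analysis of the Abstraction

**Theorem 2.** Assume (A1)–(A3), and let

$$\nu=\lceil 6b/\eta\rceil^{\,p(\lceil 2D/\eta\rceil+1)}.$$

Then $|\mathcal S|\le(m\lceil3/\eta\rceil)^{\nu}$, and the following statements hold.

1. For every payoff,
$$V(\mathcal T)\le V(\hat{\mathcal T})\le V(\mathcal T_\eta).$$
2. Every strategy $\hat\sigma$ for $\hat{\mathcal T}$ yields a strategy for $\mathcal T$ of no greater cost. Each step of it uses at most $(K+1)|\mathcal S|$ linear feasibility tests and $|\mathcal S|$ evaluations of $\hat\sigma$.
3. Fix $p,b,D,\eta$. Then $\hat{\mathcal T}$ and $V(\hat{\mathcal T})$ can be computed in time $O(L^{c\nu})$ for total cost, and in time $O(L^{c\nu d})$ for average cost with a fixed number $d$ of priorities. Here $c$ is an absolute constant. In both cases $\hat{\mathcal T}$ has an optimal strategy.

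The proof uses three lemmas. The first collects elementary properties of cells.

**Lemma 3.** Let $\theta$ be a tree of depth $j$.

1. $C(\theta)\subseteq C(\theta|_k)$ for $k\le j$.
2. Each point of $C(\theta)$ lies in the cell of some extension of $\theta$ to depth $j+1$.
3. Each of the conditions $C(\theta)\neq\emptyset$, $x\in C(\theta)$ and $\mathrm{Post}(x,u)\cap C(\theta)\ne\emptyset$ is a linear feasibility problem with $n$ variables per node of $\theta$.

*Proof.* For the first claim, restrict a realization. For the second, choose a successor of every leaf under every input and record its region. For the third, $\theta$ fixes the affine dynamics at every node, so (2) is a system of linear inequalities. ∎

It follows that every input is enabled at every abstract state. It also follows that

$$\Theta(x)=\{\theta\in\mathcal S:x\in C(\theta)\}$$

is nonempty for every $x$.

Soundness needs an argument. The abstract controller sees $\theta$, so it knows the adversary's answers for the next $\ell$ steps, whereas the real adversary announces nothing. The next lemma shows that a controller can do without the announcement by following all possible announcements at once.

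**Lemma 4.** For every strategy $\hat\sigma$ for $\hat{\mathcal T}$, there is a strategy $\sigma$ for $\mathcal T$ with the following property. Each infinite path conforming to $\sigma$ has the same regions and inputs as some infinite path conforming to $\hat\sigma$.

*Proof.* At time $t$, the controller stores an abstract path $\pi_t(\theta)$ for every $\theta\in\Theta(x_t)$. This path conforms to $\hat\sigma$, ends in $\theta$, and has the same regions and inputs as the real history. Initially, $\pi_0(\theta)=\theta$.

Say that $\theta'\in\mathcal S$ is *covered for $u$* if some $\theta\in\Theta(x_t)$ satisfies

$$\hat\sigma(\pi_t(\theta))=u\quad\text{and}\quad\theta'|_{\ell-1}=\theta^u.$$

We claim that there is an input $u\in\hat U$ for which every $\theta'\in\mathcal S$ whose cell meets $\mathrm{Post}(x_t,u)$ is covered.

Suppose not. For each $u\in\hat U$, choose a tree $\theta'_u$ whose cell meets $\mathrm{Post}(x_t,u)$ and which is not covered for $u$. Form the tree $\theta$ of depth $\ell$ whose root region contains $x_t$ and whose subtrees are

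$$\theta^u=\theta'_u|_{\ell-1}\qquad(u\in\hat U).$$

By Lemma 3(1) and (3), $x_t\in C(\theta)$. Hence $\pi_t(\theta)$ is defined. For the input $u=\hat\sigma(\pi_t(\theta))$, the tree $\theta$ shows that $\theta'_u$ is covered. This contradiction proves the claim.

The controller applies such an input $u$ and observes $x_{t+1}$. Every $\theta'\in\Theta(x_{t+1})$ is covered for $u$ by some $\theta$. Set $\pi_{t+1}(\theta')=\pi_t(\theta)\,u\,\theta'$. This preserves the invariant.

Now fix an infinite real path conforming to this controller. Consider the finite paths that conform to $\hat\sigma$ and agree with it in regions and inputs. They form a finitely branching forest with finitely many roots, and there is such a path of every length. König's lemma gives an infinite one. ∎

The converse comparison is not a consequence of small cells, since a cell may have diameter $D$ at every depth. Instead, we relate an abstract state to the average of its cell and the cells of its restrictions.

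**Lemma 5.** $\hat{\mathcal T}\preceq\mathcal T_\eta$.

*Proof.* Let $(\theta,y)\in\alpha$ when

$$y=\frac1\ell\sum_{j=1}^{\ell}z_j\qquad\text{for some }z_j\in C(\theta|_j).\tag{4}$$

All the $z_j$ lie in the convex region $P_i$, where $i=\theta(\epsilon)$. Thus $y\in P_i$, and the labels agree. If $\theta$ is initial, then $z_j=x_0$ for all $j$ gives $(\theta,x_0)\in\alpha$.

Given $u\in U$, choose $\hat u$ as in (1). Let $(\theta,\hat u,\theta')$ be any abstract transition. Then $(\theta|_j)^{\hat u}=\theta'|_{j-1}$ for $1\le j\le\ell$. By (3), there are points

$$z'_{j-1}\in\mathrm{Post}(z_j,\hat u)\cap C(\theta'|_{j-1}),\qquad 1\le j\le\ell .$$

The dynamics is affine on $P_i$ and $W$ is convex, so

$$\bar y:=\frac1\ell\sum_{j=0}^{\ell-1}z'_j\in\mathrm{Post}(y,\hat u).$$

If the root region of $\theta'$ is nonterminal, choose any $z'_\ell\in C(\theta')$. Both $z'_0$ and $z'_\ell$ lie in that region, so $\|z'_\ell-z'_0\|\le D$. If it is terminal, then $\theta'$ is constant and $C(\theta')$ is the whole region. In that case choose $z'_\ell=z'_0$. Define

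$$y'=\frac1\ell\sum_{j=1}^{\ell}z'_j=\bar y+\frac{z'_\ell-z'_0}{\ell}.$$

Then $(\theta',y')\in\alpha$ and $\|y'-\bar y\|\le D/\ell\le\eta/2$.

If $P_i$ is nonterminal, the first bound in (1) gives $y'\in\mathrm{Post}_\eta(y,u)$. If $P_i$ is terminal, it is also the root region of $\theta'$, and $y'=\bar y=y$. In both cases $(y,u,y')$ is a transition of $\mathcal T_\eta$. By (1), its weight is at least $\omega(i,\hat u)$. ∎

**Proof of Theorem 2.** A tree of depth $\ell$ has $1+K+\dots+K^\ell\le\nu$ nodes. This gives the bound on $|\mathcal S|$.

Lemma 4 and the inequality $J_i(x,\hat u)\le\omega(i,\hat u)$ show that the real strategy costs no more than $\hat\sigma$. At each step, it tests every cell against the current state and against $K$ successor sets. This proves part 2 and the first inequality of part 1. The second inequality follows from Lemma 5 and Proposition 1.

For part 3, enumerate the trees and apply Lemma 3(3). Linear feasibility with strict and weak inequalities is decidable in polynomial time. Then form the product with the automaton. After multiplication by $3/\eta$, its weights are nonnegative integers bounded in terms of $\eta$ alone.

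Finite reachability games with nonnegative total cost have optimal strategies and are solvable in polynomial time [18]. Finite mean-payoff parity games also have optimal strategies. With $d$ priorities and bounded integer weights, their values are computable in polynomial time of degree $O(d)$ [19]. These results give the stated bounds. ∎

**Remark 1.** If $W=\{0\}$, every point realizes exactly one tree of each depth. The cells then partition the state space: two points share a cell when they visit the same regions under all words of $\hat U^{\le\ell}$. So $\lceil2D/\eta\rceil$ rounds of ordinary partition refinement suffice in every dimension.

The theorem also gives convergence as the margin decreases.

**Corollary 6.** Assume (A1)–(A3).

1. Let $W=\{0\}$ and use total cost. Suppose that an optimal accepted finite trajectory exists and that each of its states is interior to its original region. Then $V(\hat{\mathcal T})\to V(\mathcal T)$ as $\eta\to0$.
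2. Let $W=\mathcal B_\rho$ and use average cost. Write $v(\rho)$ for the optimal cost and $\hat v(\rho,\eta)$ for the abstract one. For $\eta\le\rho$,
$$\hat v(\rho-\eta,\eta)-\eta\ \le\ v(\rho)\ \le\ \hat v(\rho,\eta).$$
For all but countably many $\rho>0$, both bounds tend to $v(\rho)$ as $\eta\to0$.

*Proof.* For part 1, apply the optimal input sequence in $\mathcal T_\eta$. For small $\eta$, it visits the same original regions until acceptance, and its cost changes by $O(\eta)$. Now use Theorem 2(1).

For part 2, Theorem 2(1) gives $v(\rho)\le\hat v(\rho,\eta)\le v(\rho+\eta)+\eta$. Apply this at $\rho$ and at $\rho-\eta$. The two bounds follow, and both lie in $[v(\rho-\eta)-\eta,\ v(\rho+\eta)+\eta]$. The nondecreasing function $v$ has at most countably many discontinuities. ∎

Part 1 is the convergence theorem of [1] for the costs considered here, with trees in place of grids. Part 2 gives a stopping test for $\omega$-regular objectives under disturbances.

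## V. Systems with Many Inputs

The bound on $p$ can be replaced by a bound on the number of guards. In this section there are no terminal regions, and (A1) and (A3) are replaced by the following assumptions.

- **(A1′)** A polytope $X\ni x_0$ of diameter at most $D$ is given, with $\mathrm{Post}_\eta(x,u)\subseteq X$ for all $x\in X$ and $u\in U$.
- **(A3′)** Each $J_i$ is affine and takes values in $[0,1]$ on $(P_i\cap X)\times U$.
- **(A4)** There are at most $H$ regions, described by at most $H$ inequalities in total.

The regions may be unbounded. The inequalities describing $X$, $U$ and $W$ do not count toward $H$.

**Theorem 7.** Under (A1′), (A2), (A3′) and (A4), there is a finite abstraction that satisfies parts 1 and 2 of Theorem 2. Its numbers of states and inputs are bounded in terms of $H,b,D,\eta$ alone. For fixed values of these parameters, it is computable in polynomial time.

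*Proof.* Cut the regions into slabs as before, measuring the variation of the cost only within $X$. The outermost slabs may be unbounded. The new regions use at most $2H$ normal vectors $h$, up to sign. With $\ell=\lceil2D/\eta\rceil$, define

$$\mathcal N=\{\xi:\ h^\top A_{i_j}\cdots A_{i_1}\xi=0\text{ for all }h,\ 0\le j\le\ell,\ i_1,\dots,i_j\}.$$

There are at most $H$ distinct state matrices, so $\mathcal N$ has codimension at most $2(\ell+1)H^{\ell+1}$.

Adding $\xi\in\mathcal N$ to the root of a realization, while keeping its disturbances, changes no value $h^\top z_v$. Hence

$$C(\theta)+\mathcal N=C(\theta)\quad\text{for every tree of depth at most }\ell.\tag{5}$$

Consider the seminorm $|u|=\max_i\operatorname{dist}(B_iu,\mathcal N)$. It is at most $b$ on $U$. Its kernel has codimension at most $d_0=2(\ell+1)H^{\ell+2}$.

We use a 2-approximate barycentric spanner [20]. With polynomially many linear optimizations over a compact set, one can find a basis of its span, inside the set, in which every element has coordinates in $[-2,2]$. Apply this to $U$ modulo the kernel. Divide the coordinate range into closed cubes of side $\eta/(2bd_0)$. For each cube that meets the image of $U$, and each $g_i$, put into $\hat U$ a minimizer of $g_i$ over the corresponding part of $U$.

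The size of $\hat U$ is bounded in terms of $H,b,D,\eta$. Two inputs in the same cube differ by at most $\eta/2$ in the seminorm. So for each $u$ and $i$ there is $\hat u\in\hat U$ with

$$B_i(u-\hat u)=\xi+e,\qquad \xi\in\mathcal N,\quad\|e\|\le\eta/2,\qquad g_i(\hat u)\le g_i(u).$$

Define $\omega(i,\hat u)$ as before, using the supremum over $P_i\cap X$. The weight bounds in (1) then hold on $X$.

Take as abstract states the trees of depth $\ell$ whose cells meet $X$, with the transitions of Definition 3. Since $X$ is invariant, every input is enabled and the proof of Lemma 4 is unchanged.

In Lemma 5, require $z_j\in C(\theta|_j)\cap X$ in (4), and choose $\hat u$ as above. Replace each successor $z'_{j-1}$ by $z'_{j-1}+\xi$. By (5), it remains in $C(\theta'|_{j-1})$. It also lies in $\mathrm{Post}(z_j,u)-e$, which is contained in $X$ by (A1′). The new average satisfies $\bar y\in\mathrm{Post}(y,u)-e$. Choose $z'_\ell\in C(\theta')\cap X$. Then $\|z'_\ell-z'_0\|\le D$, so $y'\in\mathrm{Post}_\eta(y,u)$ as required.

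The number of trees is bounded in terms of $H,b,D,\eta$. Every step of the construction is linear algebra or linear programming. ∎

## VI. Lower Bounds

### A. Problem Formulation

The lower bounds already hold without costs.

**Problem 2** (Gap problem). Given a system and a deterministic finite automaton, distinguish between the following cases.

- **Yes:** the controller can force acceptance in $\mathcal T_\eta$.
- **No:** the controller cannot force acceptance in $\mathcal T$.

Theorem 2 solves this problem, by checking whether the controller wins in $\hat{\mathcal T}$.

Call a finite abstraction *sound* if, whenever acceptance can be forced in it within $t$ steps, it can also be forced in $\mathcal T$ within $t$ steps. This includes the abstraction of Section IV and every finite system above $\mathcal T$ in the preorder of [1]. A sound abstraction may use cells of any shape, and may depend on the objective.

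**Theorem 8.** Let $p\ge1$ and $k\ge2$, and put

$$\eta=\frac1{12(k+2)},\qquad r=k^{pk}.$$

Consider systems with disturbances that satisfy (A1)–(A3) with $p$ inputs, $b=1$, $D=2$ and zero cost.

1. There is an absolute constant $c'>0$ such that, if $c'r\ge1$, no deterministic Turing machine solves Problem 2 in time $O(L^{c'r})$.
2. There are Yes instances with arbitrarily many regions $m$ for which every sound finite abstraction in which the controller wins has $\Omega(m^{(r-1)/3})$ states.
3. Problem 2 is EXPTIME-hard for $\eta=1/48$ and $p\le\log_2n$. It is also EXPTIME-hard for $p=1$ and $1/\eta=O(\log n)$.

In parts 1 and 2, the implied constants may depend on $p$ and $k$.

A Yes instance remains one at every smaller margin, and $r=(1/\eta)^{\Theta(p/\eta)}$. Together with Theorem 2, this shows that for $b=1$, $D=2$ and small $\eta$, the best polynomial degree is

$$(1/\eta)^{\Theta(p/\eta)}.$$

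### B. Simulation of Register Games

**Definition 4.** A *register game* has $r$ registers with values in $\{0,\dots,M-1\}$, all initially zero. It has a finite set $Q$ of locations, including an initial, an accepting and a rejecting location. Play stops at the last two.

Every other location $q$ belongs to the controller or to the opponent, and addresses one register $a(q)$. The owner of $q$ chooses a bit $\beta$. If register $a(q)$ contains $v$, a table gives $(q',v')=\mathrm{next}(q,v,\beta)$. The location becomes $q'$ and that register becomes $v'$. The controller wins by reaching the accepting location.

**Lemma 9.** Fix a deterministic one-tape Turing machine that accepts by parking its head on a blank in cell $0$. Suppose it halts on a word of length $N$ within $M^{\lfloor r/2\rfloor}-1$ steps. One can construct a register game with parameters $r,M$ that the controller wins exactly when the word is accepted. The construction takes time polynomial in $N,r,M$, with a degree that does not depend on the machine.

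The proof is in the Appendix. The next lemma embeds a register game in a control system. The disturbance rewrites all registers in every round. The controller can inspect only one register per round, but the threat of inspection keeps all of them correct.

**Lemma 10.** Let $p,k,\eta,r$ be as in Theorem 8. From a register game with $r$ registers, one can construct an instance of Problem 2 with $b=1$ and $D=2$. It is a Yes instance if the controller wins the register game, and a No instance otherwise. The construction takes time polynomial in $|Q|,M,r$, of absolute degree. For fixed $p,k$, it has $O(M^3)$ regions and $O(|Q|M)$ automaton states.

*Proof.* Put $R=k^p$ and $T=k+2$. Index the registers by words $a\in[R]^k$. Let $\Sigma$ be the polytope of nonnegative arrays $\zeta(a,v)$ with $\sum_v\zeta(a,v)=1$ for every $a$. Register contents are encoded by the zero-one points of $\Sigma$. Say that $\zeta$ *holds $v$ at $a$* if $\zeta(a,v)>1/2$. It holds at most one value at each address.

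*a) Dynamics.* The input set is $[0,1]^p$. The state consists of the following blocks, where a prime denotes the next value.

- A selector $s\in\mathbb R^p$, with $s'=u$. Cutting each axis at $1/k,\dots,(k-1)/k$ gives $R$ boxes. Let $\kappa(s)\in[R]$ be the index of the box containing $s$.
- A message $\mu\in\mathbb R$. The disturbance chooses $\mu'\in[0,1]$.
- Arrays $z^0,\dots,z^{T+1}$. The disturbance chooses $(z^0)'\in\Sigma$, and $(z^j)'=z^{j-1}$ for $j\ge1$.
- Pairs of arrays $y^1,\dots,y^k$, where the addresses of $y^j$ are in $[R]^{k-j}$. Write $y^0=(z^{T+1},z^1)$, and set
$$(y^j)'(a,\cdot)=y^{j-1}(\kappa(s)\,a,\cdot).$$

The two components of each $y^j$ are called *old* and *new*. The set $W$ is $[0,1]\times\Sigma$ in the coordinates $(\mu,z^0)$ and is zero elsewhere.

Assign age $1$ to $s$ and $\mu$, age $j+1$ to $z^j$, and age $T+2+j$ to $y^j$. Let $X$ be the box in which each coordinate of age $j$ ranges over $[-j\eta,1+j\eta]$. Every copied coordinate has greater age than its source, so $X$ is invariant in $\mathcal T_\eta$. The largest age is $2k+4$, and

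$$(2k+4)\eta=1/6.\tag{6}$$

Hence $X$ has diameter at most $2$. Its complement is split into $2n$ terminal regions, which are never reached.

*b) Regions.* Divide the message axis into $2M$ intervals, each meeting $[0,1]$. They encode the pairs $(v,\beta)$.

Each component of $y^k$ is a vector indexed by values. Its *reading* is the least $v$ whose entry exceeds $2/3$, or $\bot$ if there is none. Each reading defines a convex polyhedron.

Partition $X$ according to $\kappa(s)$, the message interval and the two readings. Give every region its own label. This produces at most $2RM(M+1)^2$ regions, and the dynamics is affine on each. For fixed $p,k$, we have $n=O(M)$.

In the initial state, $z^{T-1}$ encodes the initial registers and all other coordinates are zero.

*c) Automaton.* Rounds start at times $\tau=1,1+T,1+2T,\dots$. The automaton stores the current location $q$ and proceeds as follows.

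1. At time $\tau$, it reads an announced value $v$ and the opponent's bit from the message. The controller's bit is $0$ if $\kappa(s)=1$, and $1$ otherwise. Using the bit $\beta$ of the owner of $q$, it computes $(q',v')=\mathrm{next}(q,v,\beta)$.
2. At times $\tau+1,\dots,\tau+k$, it reads an address $a\in[R]^k$ from the selector.
3. At time $\tau+k+1$, it tests the old and new readings. If $a=a(q)$, they must be $v$ and $v'$. Otherwise, they must be equal and different from $\bot$.

If the test fails, the automaton accepts. If it passes, the location becomes $q'$. The automaton then accepts if $q'$ is accepting, and enters a rejecting sink if $q'$ is rejecting. It needs $O(|Q|Mrk)$ states.

*d) Meaning of the readings.* In each round, fix a point $\zeta^{\rm new}\in\Sigma$ within distance $\eta$ of $z^0_\tau$. Let $\zeta^{\rm old}$ be the point fixed in the preceding round. In the first round, let it encode the initial registers.

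Following the delay line and the $k$ selections shows that $y^k_{\tau+k+1}$ equals

$$\bigl(\zeta^{\rm old}(a,\cdot),\ \zeta^{\rm new}(a,\cdot)\bigr)$$

up to at most $2k+4$ errors of size $\eta$. By (6), **a reading $v\ne\bot$ implies that the corresponding array holds $v$ at $a$.** In $\mathcal T$, the arrays written by the disturbance are transmitted exactly.

*e) The opponent wins the register game.* In $\mathcal T$, the disturbance follows a winning strategy of the opponent. After seeing $u_{\tau-1}$, it announces the true value of register $a(q)$ and its own bit. It also writes the zero-one encoding of the updated registers. Every test passes, and the accepting location is never reached. This is a No instance.

*f) The controller wins the register game.* In $\mathcal T_\eta$, the controller uses inputs whose coordinates are midpoints $(2j-1)/(2k)$. Since $\eta<1/(2k)$, it determines $\kappa(s)$ despite the added disturbance. It takes its bits from a winning strategy.

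We maintain the invariant that $\zeta^{\rm old}$ holds the true value at every address. After observing the state at time $\tau$, the controller chooses $a$ through the inputs $u_\tau,\dots,u_{\tau+k-1}$. There are three cases.

- **The announced value is false.** The controller chooses $a=a(q)$. The old reading is the true value or $\bot$, so the test fails.
- **The announcement is true, but $\zeta^{\rm new}$ does not hold the correct updated value at some address.** The controller chooses that address. If it is $a(q)$, the new reading cannot be $v'$. Otherwise, passing the test would require both readings to be the unchanged true value, which $\zeta^{\rm new}$ does not hold. The test fails.
- **Neither of the above holds.** The controller chooses any address. The invariant holds for the next round.

Thus either some test fails, or the play follows a winning play of the register game. In both cases the automaton accepts. This is a Yes instance. ∎

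**Proof of Theorem 8.** *Part 1.* Suppose $r\ge20$, and let $e=\lfloor(r-6)/4\rfloor$. By the time hierarchy theorem [21], some language is decidable in multitape time $O(N^{e+1})$ but not in time $O(N^e)$. A one-tape machine of the form required in Lemma 9 decides it in time $O(N^{2e+2})$. Since $2e+3\le\lfloor r/2\rfloor$, this is at most $N^{\lfloor r/2\rfloor}-1$ for large $N$.

Lemmas 9 and 10, with $M=N$, reduce this language to Problem 2 in time $O(N^{c_0})$. The constant $c_0\ge1$ is absolute. Put $c'=1/(20c_0)$, so that $c'r\ge1$ implies $r\ge20$. An algorithm running in time $O(L^{c'r})$ would decide the language in time $O(N^{r/20})$. This is impossible because $r/20\le e$.

*Part 2.* Use the register game that counts from zero in base $M$, with one digit per register, and accepts on overflow. It has $O(r)$ locations and lasts at least $M^r$ moves. Lemma 10 gives a Yes instance whose automaton has $S=O(M)$ states. If the disturbance always announces and writes correctly, no controller is accepted in fewer than $M^r$ steps.

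Suppose that the controller wins in a sound abstraction with $N'$ states. The product is a reachability game with $N'S$ states, so the controller can win it within $N'S$ steps. Soundness gives $N'S\ge M^r$. Hence $N'=\Omega(M^{r-1})$, and $m=O(M^3)$ gives the claim.

*Part 3.* Every language in EXPTIME is decided by a machine of the required form within $2^{N^j}$ steps, for some $j$ and all large $N$. Take $M=2$. Lemmas 9 and 10 apply once $r\ge2N^j+2$.

With $k=2$, we have $\eta=1/48$ and $r=4^p$. The least suitable $p$ makes $r$ polynomial in $N$, and $n\ge r$ gives $p\le\log_2n$. With $p=1$, the least suitable $k$ also makes $r=k^k$ polynomial in $N$, and $1/\eta=O(\log n)$. Both reductions run in polynomial time. ∎

## VII. Conclusion

For piecewise affine games satisfying (A1)–(A3), with $p,b,D,\eta$ fixed, optimal control with margin $\eta$ has abstractions of polynomial size in every state dimension. The construction needs no stability or controllability. It covers adversarial disturbances, regular objectives with total cost, and $\omega$-regular objectives with average cost. The degree of the polynomial is very large, and Theorem 8 shows that this is unavoidable in the worst case.

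Two questions remain open here. The lower bounds use a nonzero disturbance set, so a smaller degree may be possible for undisturbed systems. Also, for undisturbed systems with $\omega$-regular objectives, the guarantee is relative to $V(\mathcal T_\eta)$. Convergence to $V(\mathcal T)$ is not claimed in that case.

## Appendix: Proof of Lemma 9

We follow [15]. Put $S=M^{\lfloor r/2\rfloor}-1$, and let halting configurations repeat forever. Let $\gamma(t,i)$ be the content of cell $i$ at time $t$, including the machine state if the head is there. Give cell $-1$ a fixed end marker. There is a fixed function $F$ such that, for $t\ge1$ and $i\ge0$,

$$\gamma(t,i)=F\bigl(\gamma(t-1,i-1),\gamma(t-1,i),\gamma(t-1,i+1)\bigr).$$

A position of the game is a claim about one value $\gamma(t,i)$. The first claim is that $\gamma(S,0)$ is the accepting symbol. The controller defends a claim by naming three symbols that $F$ maps to the claimed one, and loses if there are none. The opponent selects one of the three as the next claim. When $t=0$ or $i=-1$, the claim is checked directly.

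A true claim can be defended by three true claims, and every defense of a false claim contains a false one. By induction on $t$, the controller wins exactly when the machine accepts.

Until the final check, the counters $t$ and $i$ lie in $\{0,\dots,S\}$. Store each in $\lfloor r/2\rfloor$ registers in base $M$. Initialization, increments, decrements and zero tests proceed one digit at a time. The location stores the digit position, the carry and the boundedly many symbols under discussion. A move to $i=-1$ is detected by a zero test.

To check a claim at $t=0$, decrease $i$ to zero while advancing an input pointer stored in the location. The pointer stops at the first blank after the input. Each choice among boundedly many symbols is made by boundedly many binary choices.

The resulting game has $O(r(N+1))$ locations and $O(r(N+1)M)$ table entries. Only the constant factors depend on the machine. ∎
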